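# Arbitrary Subsets, Implicit Regularization and the Optimality of Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging ridgeless kernel regressors over a kDPP gives an explicit spectral filter. We show that this filter marks the limit of what subset selection can guarantee. For any spectrum and uniformly random eigenvectors, *every* subset of size $k$ shrinks the eigendirections as the kDPP does, up to a vanishing relative error, provided that $k/\log k\gg\log(en/k)$. No condition number or decay assumption is involved. For power-law spectra, it follows that no sampler or weighting improves even the leading constant of the kDPP ensemble. Next, for every spectrum and every $n$, we construct a kernel matrix whose best $k$ columns have at least $1-o(1)$ times the Nyström error of a kDPP with $k+o(k)$ columns. This settles, asymptotically, an open problem on the tightness of volume sampling. Finally, the kDPP identities and their mixtures are the only exact spectral identities that hold in every eigenbasis.

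## 1 Introduction

Subsampling is known to act as a regularizer. The average of interpolators over a Determinantal Point Process (DPP) is Kernel Ridge Regression [FSS20, MDK20]. Schreurs, Fanuel and Suykens [SFS20] gave the corresponding identity for fixed subset size and used it to motivate ensembles of ridgeless regressors; a related formula appears in [RK20]. Approximate ridge identities hold for uniform subsamples, random sketches and random designs [LJB20, PD23, DLLM20, CM24]. Each of these results concerns one prescribed sampler. They leave open whether a better choice among the $\binom nk$ subsets would regularize differently, or approximate better.

The same gap exists in column subset selection. The expected error of a kDPP, also called volume sampling, is a function of the spectrum [DRVW06, GS12]. It is known to be nearly unimprovable for specially constructed spectra [DRVW06, GS12, DKM20]. Its tightness for an arbitrary prescribed spectrum is posed as an open problem in [ABB+26, Section 4.2].

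We prove three converses to the identity of [SFS20].

- In a generic eigenbasis, all subsets have approximately the kDPP filter (Theorem 1).
- The kDPP error is asymptotically optimal for every spectrum, uniformly in $n$ (Theorem 2).
- No other exact spectral identity exists, apart from mixtures (Theorem 3).

**Ridgeless Kernel Regression.** Let $K=V\Lambda V^\top$ be an $n\times n$ Gram matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$ and eigenvectors $v_\ell$. For $\mathcal C\subseteq[n]$ with sampling matrix $C$, put $A_{\mathcal C}=CK_{\mathcal{CC}}^{-1}C^\top$, and $A_\emptyset=0$. The minimum-norm interpolator of the labels in $\mathcal C$ has fitted values $KA_{\mathcal C}y$. We define the *filter* of $\mathcal C$ as the diagonal of this smoother in the eigenbasis:
$$t_\ell(\mathcal C)=v_\ell^\top KA_{\mathcal C}v_\ell .$$
It is also the diagonal of the orthogonal projector $T_{\mathcal C}$ onto the span of the rows of $V\Lambda^{1/2}$ indexed by $\mathcal C$. Hence its entries lie in $[0,1]$, increase with $\mathcal C$, and sum to $|\mathcal C|$. An *ensemble* is a convex combination $H=\sum_{\mathcal C}w_{\mathcal C}KA_{\mathcal C}$.

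**Nyström Approximation.** Let $L(K,\mathcal C)=KA_{\mathcal C}K$. Its error in direction $v_\ell$ is
$$\rho_\ell(\mathcal C)=v_\ell^\top\big(K-L(K,\mathcal C)\big)v_\ell=\lambda_\ell\big(1-t_\ell(\mathcal C)\big).$$
The ensemble Nyström approximation associated with $H$ is $HK$.

**Determinantal Point Processes.** For a vector $x$, write $x^J=\prod_{\ell\in J}x_\ell$ and $x(U)=\sum_{\ell\in U}x_\ell$. Let $e_k(x)=\sum_{|J|=k}x^J$ and $e_k=e_k(\lambda)$. The kDPP selects a subset of size $k$ with probability $\det(K_{\mathcal{CC}})/e_k$. By the Cauchy–Binet formula,
$$\det K_{\mathcal{CC}}=\sum_{|J|=k}\lambda^J\det(V_{\mathcal CJ})^2. \tag{1}$$
Differentiating in $\log\lambda_\ell$ shows that $t_\ell(\mathcal C)$ is the fraction of this sum carried by the sets $J\ni\ell$. We also use the distribution $\pi_k(J)=\lambda^J/e_k$ on sets of size $k$, and the effective dimension $d(\alpha)=\sum_\ell\lambda_\ell/(\lambda_\ell+\alpha)$.

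## 2 Main results

### 2.1 The kDPP filter

Let $\lambda_{\hat\ell}$ denote $\lambda$ without its $\ell$-th entry. Corollary 1 of [SFS20] states that, under the kDPP,
$$\mathbb E[KA_{\mathcal C}]=V\operatorname{diag}(p^{(k)})V^\top,\qquad p^{(k)}_\ell=\frac{\lambda_\ell\, e_{k-1}(\lambda_{\hat\ell})}{e_k}=\pi_k(\ell\in J), \tag{2}$$
with $p^{(0)}=0$. For $k<n$, put $\alpha_k=e_{k+1}/e_k$. The expected directional errors and the expected trace error are
$$\rho^{(k)}_\ell=\lambda_\ell(1-p_\ell^{(k)})=\alpha_kp_\ell^{(k+1)},\qquad \mathcal E_k=\sum_\ell\rho_\ell^{(k)}=(k+1)\alpha_k. \tag{3}$$
We set $\mathcal E_k=0$ for $k\geq n$.

**Lemma 1.** *For $0\le k<n$ and all $\ell$,*
$$p_\ell^{(k)}\le\frac{\lambda_\ell}{\lambda_\ell+\alpha_k}\le p_\ell^{(k+1)} .$$
*Consequently $k\le d(\alpha_k)\le k+1$, $\|p^{(k)}-p^{(j)}\|_1=|k-j|$, and both $\alpha_k$ and $\mathcal E_k$ are non-increasing in $k$.*

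*Proof.* We have $p^{(k)}_\ell=\lambda_\ell/\big(\lambda_\ell+e_k(\lambda_{\hat\ell})/e_{k-1}(\lambda_{\hat\ell})\big)$ for $k\geq1$. Newton's inequalities therefore give $p^{(k)}_\ell\le p^{(k+1)}_\ell$. Inserting this on either side of the first identity in (3) gives the two bounds. The remaining claims follow, since $p^{(k)}$ sums to $k$. ∎

In particular, $p^{(k)}$ is within $\ell^1$-distance one of a ridge filter.

### 2.2 Analogous result for every subset

We now let $V$ be Haar distributed on the orthogonal group. This covers the Gaussian feature model with arbitrary covariance: if $X$ has i.i.d. centered Gaussian rows and $K=XX^\top$ is invertible, then $K$ has Haar eigenvectors conditionally on its spectrum.

**Theorem 1 (All subsets regularize alike).** *Let $\lambda$ be arbitrary, let $V$ be Haar distributed, and let $0<\varepsilon\le1/4$. Suppose that*
$$1500\,\varepsilon^{-4}\log(ek)\log(en/k)\le k\le n .$$
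*With probability at least $1-e^{-k}$, every subset $\mathcal C$ of size $k$ satisfies*
$$\|t(\mathcal C)-p^{(k)}\|_1\le5\varepsilon k \tag{4}$$
*and, if $j=\lfloor(1+\varepsilon)k\rfloor<n$,*
$$\sum_\ell\big(\rho^{(j)}_\ell-\rho_\ell(\mathcal C)\big)_+\le7\varepsilon\,\mathcal E_j . \tag{5}$$

Both left-hand sides are convex. Hence (4) and (5) also hold for the diagonals of $V^\top HV$ and $V^\top(K-HK)V$, for every ensemble $H$ of such subsets, however its weights are chosen. Inequality (5) adds information on the large eigenvalues, where a tiny change of the filter has a large effect on the error.

The difficulty is that the square minors in (1) have heavy lower tails, which do not survive a union bound over all subsets. We replace them by Gram determinants of rectangular blocks, which concentrate much better.

**Lemma 2.** *Let $q\geq1$ be an integer and $\kappa=\log(ek)$. Let $W$ or $W^\top$ be a block of a Haar orthogonal matrix, where $W$ is $a\times b$ with $a\le\min(b,k)$. Put $D=\det(WW^\top)$. Then*
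$$\mathbb E(D/\mathbb ED)^q\le e^{q^2\kappa},\qquad\text{and}\qquad \mathbb E(D/\mathbb ED)^{-q}\le e^{4q^2\kappa}\quad\text{if } b-a\ge4q .$$

*Proof.* Let $N$ be the order of the Haar matrix. The variable $D$ has Wilks' distribution: it is a product of independent $\mathrm{Beta}(x_i,z)$ variables, with $x_i=(b-i+1)/2$ for $i\le a$ and $z=(N-b)/2$ [And03, Section 8.4]. If $z=0$, then $D=1$. For $B\sim\mathrm{Beta}(x,z)$,
$$\mathbb EB^q=\prod_{i=0}^{q-1}\frac{x+i}{x+z+i}\le(\mathbb EB)^qe^{q^2/(2x)},\qquad
\mathbb EB^{-q}=\prod_{i=1}^{q}\frac{x+z-i}{x-i}\le(\mathbb EB)^{-q}e^{2q^2/x},$$
where the second bound requires $q\le x/2$. It remains to use $\sum_i1/x_i\le2\kappa$. ∎

We apply the lemma as follows. Given $u\ge5\kappa$, set
$$q=\lceil\sqrt{u/\kappa}\,\rceil,\qquad\delta=17\sqrt{u\kappa},$$
so that $3\le q\le\delta/8$ and $u+8q^2\kappa\le q\delta$. Let $Z$ be a nonzero, nonnegative combination of arbitrarily dependent variables $D_i$. Suppose that $\mathbb E(D_i/\mathbb ED_i)^{\pm q}\le e^{8q^2\kappa}$ for all $i$, with one fixed sign. The ratio $Z/\mathbb EZ$ is a convex combination of the $D_i/\mathbb ED_i$, so it obeys the same moment bound by Jensen's inequality. Markov's inequality gives, with the same sign,
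$$\Pr\big(\pm\log(Z/\mathbb EZ)>\delta\big)\le e^{-u}. \tag{6}$$
The coefficients of $Z$ do not enter this bound, which is why the spectrum can be arbitrary.

*Proof of Theorem 1.* Take $u=5k\log(en/k)$ and $r=\lfloor\varepsilon k\rfloor+1$. The hypothesis gives $\delta\le\varepsilon^2k$, $4q\le r\le k/2$ and $r\le\varepsilon(k+r)$. For each $\mathcal C$ we exclude at most $3+8^k$ events, each of probability at most $e^{-u}$. This suffices, because $\binom nk(3+8^k)e^{-u}\le e^{-k}$.

*Proof of (4).* Let $m=k-r$. For $|J|=m$, let $X_J$ be $\det(V_{\mathcal CJ}^\top V_{\mathcal CJ})$ divided by its mean, which does not depend on $J$. Put
$$Z=\sum_J\pi_m(J)X_J,\qquad Q(J)=\pi_m(J)X_J/Z .$$
By Lemma 2, (6) and Markov's inequality, outside two events we have $Z\ge e^{-\delta}$ and $\sum_J\pi_m(J)X_J^q\le e^{q\delta}$. Jensen's inequality then gives
$$\mathrm{KL}(Q\,\|\,\pi_m)\le\frac1{q-1}\log\sum_J\pi_m(J)(X_J/Z)^q\le\frac{2q\delta}{q-1}\le3\delta .$$

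Let $g_\ell=Q(\ell\in J)$. By Cauchy–Binet, $\det(V_{\mathcal CJ}^\top V_{\mathcal CJ})$ is the sum of $\det(V_{SJ})^2$ over the subsets $S\subset\mathcal C$ of size $m$. By (1), $g$ is therefore the average of the filters $t(S)$ with weights proportional to $\det K_{SS}$. Hence $g\le t(\mathcal C)$ entrywise, and $\|t(\mathcal C)-g\|_1=r$.

Next let $U=\{\ell:g_\ell>p^{(m)}_\ell\}$ and $N=|J\cap U|$. The polynomial $e_m$ is real stable, so the generating polynomial of $N$ under $\pi_m$ has only real roots [BBL09]. Thus $N$ is distributed as a sum of at most $m$ independent Bernoulli variables. The Gibbs variational inequality and Hoeffding's lemma give, for all $\theta>0$,
$$\theta\,(\mathbb E_QN-\mathbb E_{\pi_m}N)\le3\delta+\theta^2m/8 .$$
Optimizing over $\theta$,
$$\|g-p^{(m)}\|_1=2(\mathbb E_QN-\mathbb E_{\pi_m}N)\le\sqrt{6m\delta}\le\sqrt6\,\varepsilon k .$$
Since $\|p^{(m)}-p^{(k)}\|_1=r$, the distance in (4) is at most $2r+\sqrt6\,\varepsilon k\le5\varepsilon k$.

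*Proof of (5).* Note that $j+1=k+r$. Write $\rho=\rho(\mathcal C)$; it is the diagonal of the positive semidefinite matrix $M=\Lambda^{1/2}(\mathbb I-T_{\mathcal C})\Lambda^{1/2}$. Let $F$ consist of the rows of $V\Lambda^{1/2}$ in $\mathcal C$, and let $F_R$ consist of its columns in $R$. Then
$$\det\big((\mathbb I-T_{\mathcal C})_{RR}\big)=\det(FF^\top-F_RF_R^\top)/\det(FF^\top),$$
so that
$$\det K_{\mathcal{CC}}\,\det M_{RR}=\lambda^R\sum_{|J|=k,\;J\cap R=\emptyset}\lambda^J\det(V_{\mathcal CJ})^2 .$$
Fix $U\subseteq[n]$ and sum over the sets $R\subseteq U$ of size $r$. Hadamard's inequality gives $\sum_R\det M_{RR}\le\rho(U)^r/r!$. On the right, we group terms according to $J\cup R$ and discard some of them:
$$\det K_{\mathcal{CC}}\,\frac{\rho(U)^r}{r!}\ge Z_U:=\sum_{\substack{|J|=k+r\\|J\cap U|\ge2r}}\lambda^JD_J,\qquad D_J=\sum_{\substack{R\subseteq J\cap U\\|R|=r}}\det(V_{\mathcal C,J\setminus R})^2. \tag{7}$$

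We identify the law of $D_J$. Let $b=|J\setminus U|\le k-r$ and $V_0=V_{\mathcal C,J\setminus U}$. Let the columns of $Y$ be an orthonormal basis of $\ker V_0^\top\subseteq\mathbb R^{\mathcal C}$. By Cauchy–Binet,
$$D_J=\det(V_0^\top V_0)\det(WW^\top),\qquad W=Y^\top V_{\mathcal C,J\cap U}.$$
Condition on the columns of $V$ in $J\setminus U$. The remaining columns form a Haar basis of their orthogonal complement. This complement contains the columns of $Y$, padded with zeros. So $W$ is distributed as a $(k-b)\times(k-b+r)$ block of a Haar matrix of order $n-b$, independently of $V_0$. The side lengths of both $V_0$ and $W$ differ by at least $r$. Lemma 2 therefore gives $\mathbb E(D_J/\mathbb ED_J)^{-q}\le e^{8q^2\kappa}$.

Every squared minor of order $k$ has mean $1/\binom nk$. Moreover, $r!\binom xr\mathbf 1_{x\ge2r}\ge(x-2r)_+^r$, and the right-hand side is convex in $x$. Hence
$$\frac{r!\,\mathbb EZ_U}{\mathbb E\det K_{\mathcal{CC}}}\ge\frac{e_{k+r}}{e_k}\big(p^{(k+r)}(U)-2r\big)_+^r\ge\alpha_j^r\big(p^{(j+1)}(U)-2r\big)_+^r .$$

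Let $U_0=\{\ell:\lambda_\ell\ge\alpha_j\}$. By Lemma 1, $|U_0|\le2d(\alpha_j)\le3k$. By (6), outside $1+8^k$ events we have $\det K_{\mathcal{CC}}\le e^\delta\,\mathbb E\det K_{\mathcal{CC}}$ and $Z_U\ge e^{-\delta}\,\mathbb EZ_U$ for all $U\subseteq U_0$. Since $\delta/r\le\varepsilon$, (7) and (3) yield
$$\rho(U)\ge e^{-2\varepsilon}\alpha_j\big(p^{(j+1)}(U)-2r\big)_+\ge\rho^{(j)}(U)-4\varepsilon\mathcal E_j\qquad\text{for all }U\subseteq U_0.$$
So the indices in $U_0$ contribute at most $4\varepsilon\mathcal E_j$ to (5). For $\ell\notin U_0$,
$$\rho_\ell^{(j)}-\rho_\ell=\lambda_\ell\big(t_\ell(\mathcal C)-p_\ell^{(j)}\big)\le\alpha_j\big(t_\ell(\mathcal C)-p^{(k)}_\ell\big)_+ .$$
The vectors $t(\mathcal C)$ and $p^{(k)}$ have equal sums, so by (4) these indices contribute at most $\frac52\varepsilon k\alpha_j\le3\varepsilon\mathcal E_j$. ∎

**Remark 1 (Variable sizes).** The failure probabilities $e^{-k}$ are summable, so all admissible sizes can be treated at once. By Lemma 1, any ensemble of subsets of those sizes has a filter within $\ell^1$-distance $1+5\varepsilon\sum_{\mathcal C}w_{\mathcal C}|\mathcal C|$ of a mixture of ridge filters. That mixture depends only on the distribution of the subset size.

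### 2.3 Optimality for every spectrum

Theorem 1 does not apply when $n$ is exponentially large in $k$. A different eigenbasis removes this restriction for the trace error.

**Theorem 2 (Tightness of volume sampling).** *There is an absolute constant $c$ with the following property. If $0<\varepsilon<1$ and $k\ge c\,\varepsilon^{-5}\log(ek)$, then for every $n\geq k$ and every spectrum $\lambda$,*
$$(1-\varepsilon)\,\mathcal E_{\lceil(1+\varepsilon)k\rceil}\;\le\;\max_{V}\,\min_{|\mathcal C|=k}\operatorname{Tr}\big(K-L(K,\mathcal C)\big)\;\le\;\mathcal E_k .$$

The middle and right-hand quantities are the two compared in [ABB+26, Section 4.2]. They also have a statistical meaning. If $y\sim\mathcal N(0,K)$, then $K-L(K,\mathcal C)$ is the conditional covariance of $y$ given the labels in $\mathcal C$, even when these are chosen adaptively. The lower bound thus applies to every learner that reads $k$ labels. One ridgeless regressor on a kDPP sample attains the upper bound in expectation.

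*Proof.* The upper bound follows from (3). For the lower bound, we rotate the large eigenvalues randomly and arrange the small ones as independent observation noise.

Put $j=\lceil(1+\varepsilon)k\rceil$. We may assume $j<n$ and, by continuity, that the eigenvalues are distinct. Let $\eta=\varepsilon/16$, $\alpha=\alpha_j$ and $d=d(\alpha)$, so that $j\le d\le3k$. Let $h_0=\lceil k/\eta\rceil$ and $h_1=\lceil h_0e^{6/\eta}\rceil$.

If $n<2h_1$, then $\log(en/k)=O(1/\eta)$. For $c$ large, Theorem 1 applies with parameter $\eta$, and (5) proves the claim. Assume from now on that $n\ge2h_1$.

*Step 1: cutting the spectrum.* At most $2d\le6k$ eigenvalues are at least $\alpha$, and the others sum to at most $2\alpha d\le6\alpha k$. Since $\sum_{h=h_0}^{h_1}1/h\ge6/\eta$, some $h\in[h_0,h_1]$ satisfies
$$h\lambda_{h+1}\le\eta\alpha k .$$
Put $\tau=\sum_{a>h}\lambda_a\le6\alpha k$. For $i\le h$, let class $i$ consist of the indices $h+i,2h+i,\dots$, and let $\tau_i$ be the sum of their eigenvalues. Then $\tau_1\ge\dots\ge\tau_h\ge\tau_1-\lambda_{h+1}$. Hence $\sigma^2:=\tau_h>0$ lies between $\tau/h-\lambda_{h+1}$ and $\tau/h$. Define
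$$\mu_\ell=\lambda_\ell-\lambda_{h+1}\quad(\ell\le h),\qquad d'=\sum_{\ell\le h}\frac{\mu_\ell}{\mu_\ell+\alpha},\qquad\tau'=(h-k)\sigma^2,\qquad r=\lceil\eta k\rceil\le2\eta k .$$
The function $x\mapsto\alpha x/(x+\alpha)$ is 1-Lipschitz and vanishes at zero. Also, $\tau-\tau'\le h\lambda_{h+1}+k\tau/h\le7\eta\alpha k$. These facts give
$$\alpha d'+\tau\ge\alpha(d-\eta k),\qquad d'+\tau'/\alpha\ge d-8\eta k\ge k+2r. \tag{8}$$

*Step 2: the matrix.* Let $G=O\operatorname{diag}(\mu)O^\top$, with $O$ Haar distributed of order $h$. Let $W$ be the $n\times h$ matrix with $W_{ai}=\sqrt{\lambda_a/\tau_i}$ for $a$ in class $i$, and zeros elsewhere. Its columns are orthonormal. Put
$$K'=WGW^\top+\Delta,\qquad\Delta=\operatorname{diag}(0,\dots,0,\lambda_{h+1},\dots,\lambda_n).$$
By Weyl's inequalities, the $\ell$-th eigenvalue of $K'$ is at most $\lambda_\ell$ for every $\ell$. Raising these eigenvalues gives a matrix $K\succeq K'$ with spectrum exactly $\lambda$.

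Write $f=Wg+\xi\sim\mathcal N(0,K')$, where $g\sim\mathcal N(0,G)$ and $\xi\sim\mathcal N(0,\Delta)$ are independent. Linear prediction errors increase with the covariance, so
$$\operatorname{Tr}\big(K-L(K,\mathcal C)\big)\ge\sum_{a\notin\mathcal C}\Big(\operatorname{Var}\big((Wg)_a\mid f_{\mathcal C}\big)+\Delta_{aa}\Big)\ge\operatorname{Tr}\operatorname{Cov}(g\mid f_{\mathcal C})+\tau-2k\lambda_{h+1}. \tag{9}$$
The last step uses $\operatorname{Var}((Wg)_a\mid f_{\mathcal C})=\operatorname{Var}(\xi_a\mid f_{\mathcal C})\le\lambda_{h+1}$ for $a\in\mathcal C$.

For $a$ in class $i$, observing $f_a$ amounts to observing $g_i$ with independent noise of variance $\tau_i\ge\sigma^2$. Let $s_i$ count the elements of $\mathcal C$ in class $i$, so that $\sum_is_i\le k$. Then
$$\operatorname{Cov}(g\mid f_{\mathcal C})\succeq\Sigma_s:=\big(G^{-1}+\sigma^{-2}\operatorname{diag}(s)\big)^{-1}.$$

*Step 3: a ratio of determinants.* For $\nu\in\{0,r\}$, define
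$$Z_\nu=\sum_{I\subseteq[h]}\sigma^{-2|I|}s^I\sum_{|J|=|I|+\nu}\mu^J\det(O_{IJ}O_{IJ}^\top).$$
Only sets with $|I|\le k$ contribute. Let
$$B=\mathbb I+\sigma^{-2}\operatorname{diag}(\mu)^{1/2}O^\top\operatorname{diag}(s)\,O\operatorname{diag}(\mu)^{1/2},$$
so that $O^\top\Sigma_sO=\operatorname{diag}(\mu)^{1/2}B^{-1}\operatorname{diag}(\mu)^{1/2}$. Expansion in principal minors and Cauchy–Binet give $\det B=Z_0$. Jacobi's identity gives
$$\det B\,\det\big((O^\top\Sigma_sO)_{RR}\big)=\mu^R\det B_{R^cR^c}.$$
Expanding in the same way and summing over $|R|=r$ turns the right-hand side into $Z_r$. As in (7), we conclude that
$$(\operatorname{Tr}\Sigma_s)^r\ge r!\,Z_r/Z_0. \tag{10}$$

With $a_m=\sigma^{-2m}e_m(s)/\binom hm$, the means are
$$\mathbb EZ_0=\sum_{m=0}^ka_me_m(\mu),\qquad r!\,\mathbb EZ_r=\sum_{m=0}^kb_m,\qquad b_m=a_m\frac{(m+r)!}{m!}e_{m+r}(\mu).$$
Since the $s_i$ are nonnegative integers,
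$$(m+1)e_{m+1}(s)=\sum_{|I|=m}s^I\sum_{i\notin I}s_i\le(k-m)e_m(s).$$
Therefore $a_{m+1}\le a_m(k-m)/\tau'$. We claim that
$$r!\,\mathbb EZ_r\ge\tfrac12\big[\alpha(d'-2r)_+\big]^r\,\mathbb EZ_0. \tag{11}$$
Assume $d'>2r$, and consider the term $a_me_m(\mu)$ of $\mathbb EZ_0$.

- Suppose $m+r\le d'$. For $i<m+r$, Lemma 1 applied to the spectrum $\mu$ gives $\alpha_i(\mu)\ge\alpha$. It then gives $p^{(i)}_\ell(\mu)\le\mu_\ell/(\mu_\ell+\alpha)$, so $\mathcal E_i(\mu)\ge\alpha d'$. Hence
$$b_m=a_me_m(\mu)\prod_{i=m}^{m+r-1}\mathcal E_i(\mu)\ge a_me_m(\mu)(\alpha d')^r .$$
- Suppose $m+r>d'$. Then $m>r$, and (8) gives $k-m+r\le\tau'/\alpha$. Hence $a_{m-r}\ge\alpha^ra_m$, and
$$b_{m-r}\ge a_me_m(\mu)\,\alpha^r(m-r)^r\ge a_me_m(\mu)\big[\alpha(d'-2r)\big]^r .$$

Each $b_m$ is used at most twice, which proves (11).

*Step 4: union bound.* There are at most $(h+1)^k$ possible vectors $s$. Take $u=5k\log h=O(k(\kappa+1/\eta))$. Then $\delta\le\eta^2k$ as soon as $k$ exceeds a large multiple of $\eta^{-4}\kappa^2+\eta^{-5}\kappa$. The hypothesis ensures this for $c$ large, because $k^{1/5}/\kappa^{6/5}$ is bounded below by a positive constant. In particular, $r\ge4q$.

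By Lemma 2 and (6), some $O$ satisfies $Z_0\le e^\delta\,\mathbb EZ_0$ and $Z_r\ge e^{-\delta}\,\mathbb EZ_r$ for all $s$. For this $O$, (10) and (11) give
$$\operatorname{Tr}\Sigma_s\ge(1-3\eta)\,\alpha(d'-2r)_+\ge\alpha(d'-13\eta k).$$
By (8) and (9), every subset of size $k$ has error at least
$$\alpha(d-15\eta k)\ge(1-16\eta)(j+1)\alpha=(1-\varepsilon)\mathcal E_j. \qquad ∎$$

**Remark 2 (Scope).** Theorem 2 holds with $\varepsilon=O\big((\log k/k)^{1/5}\big)$; we do not claim that this exponent is optimal. The two errors at the *same* size $k$ have ratio tending to one whenever $\mathcal E_{k+o(k)}\sim\mathcal E_k$. For spectra that drop abruptly near $k$, the theorem does not determine that ratio.

### 2.4 Uniqueness of the exact identities

The next result has no error term and holds for all sizes. The ensemble may even depend on the labels.

**Theorem 3.** *Let $\lambda$ have distinct entries and let $p\in\mathbb R^n$. Suppose that for every $V$ and every $y$, some ensemble $H$ satisfies $Hy=V\operatorname{diag}(p)V^\top y$. Then $p$ is a convex combination of the filters $p^{(k)}$, where $k$ ranges over the sizes used by these ensembles. In particular, (2) is the only such identity for subsets of size $k$.*

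The converse holds by (2). The proof tests the ensemble in an extended Krylov basis, in the sense of [DK98].

*Proof.* We have $e_{k-1}(\lambda_{\hat\ell})=\sum_{i<k}(-\lambda_\ell)^ie_{k-1-i}$. Thus $p^{(k)}_\ell/\lambda_\ell$ is a polynomial of degree exactly $k-1$ in $\lambda_\ell$. So there is a unique expansion $p=\sum_{k=0}^nc_kp^{(k)}$ with $\sum_kc_k=1$.

Fix $k\ge1$. Consider the vectors $\Lambda^a\mathbf 1$ in the order
$$a=0,1,\dots,k-1,-1,\dots,-(n-k).$$
They are independent by the Vandermonde determinant. Orthonormalize them and use the result as the rows of $V$. Let $y$ be the first coordinate vector. Then the span $F_i$ of the first $i$ coordinate vectors equals the span of the first $i$ vectors $K^ay$. Let $\psi(z)$ be the coefficient of $K^{k-1}y$ when $z$ is expanded in the basis $(K^ay)_a$.

We claim that $\psi(A_{\mathcal C}y)=0$ unless $\mathcal C=[k]$. Recall that $A_{\mathcal C}y$ is the unique $z$ supported on $\mathcal C$ such that $y-Kz$ vanishes on $\mathcal C$.

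- Suppose $i\notin\mathcal C$ for some $i\le k$. Let $z=A_{\mathcal C\cap[i-1]}\,y\in F_{i-1}$. Then $y-Kz$ lies in $F_i$ and vanishes on $\mathcal C\cap[i-1]$, hence on $\mathcal C$. So $A_{\mathcal C}y=z\in F_{k-1}$.
- Suppose $i\in\mathcal C$ for some $i>k$. Let $S=[i-1]\setminus\mathcal C$. Since $(K^{-1})_{SS}$ is invertible, there is a vector $x$ supported on $S$ such that $z=K^{-1}(y-x)$ vanishes on $S$. As $z\in K^{-1}F_{i-1}\subseteq F_i$, it is supported on $\mathcal C$. So $A_{\mathcal C}y=z\in K^{-1}F_{i-1}$.

In both cases only powers $-(n-k)\le a\le k-2$ occur, which proves the claim.

By (2), the hypothesis reads $\sum_{\mathcal C}w_{\mathcal C}A_{\mathcal C}y=\sum_jc_j\,\mathbb E_{j\mathrm{DPP}}[A_{\mathcal C}]\,y$. We have $\psi(A_{[k]}y)\ne0$, because $\mathbb E_{k\mathrm{DPP}}[A_{\mathcal C}]$ has degree exactly $k-1$ in $K$. Applying $\psi$ therefore gives
$$w_{[k]}=c_k\det(K_{[k][k]})/e_k .$$
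Hence $c_k\ge0$, and $c_k=0$ if size $k$ is not used.

For $k=0$, we use the identity $\mathbb I-KA_{\mathcal C}(K)=A_{\mathcal C^c}(K^{-1})K^{-1}$. It shows that $\mathbf 1-p$ satisfies the hypothesis for the spectrum $\lambda^{-1}$, with complemented subsets. Since $\mathbf 1-p^{(k)}(\lambda)=p^{(n-k)}(\lambda^{-1})$, the case $k=n$ gives the same conclusion for $c_0$. ∎

## 3 Results for power-law spectra

The experiments of [SFS20] compare samplers on ensemble Nyström approximation and ensemble regression. We report no experiments. Instead, we identify an asymptotically optimal ensemble for both tasks under power-law decay. Write $H_k=V\operatorname{diag}(p^{(k)})V^\top$ for the full kDPP ensemble.

**Corollary 1.** *Let $\lambda_\ell=\ell^{-\beta}$ with $\beta>1$, and put $c_\beta=(\pi/\beta)/\sin(\pi/\beta)$. Let $k\to\infty$ with $k/n\to0$.*

*(i) The worst-case approximation factor of the best $k$ columns satisfies*
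$$\max_V\min_{|\mathcal C|=k}\frac{\operatorname{Tr}(K-L(K,\mathcal C))}{\sum_{\ell>k}\lambda_\ell}\longrightarrow(\beta-1)\,c_\beta^{\,\beta}.$$

*Suppose further that $\log k\log n=o(k)$ and that $V$ is Haar distributed. With probability tending to one, the following hold uniformly over all ensembles $H$ of subsets of size $k$.*

*(ii) In every unitarily invariant norm, $\|K-HK\|\ge(1-o(1))\|K-H_kK\|$.*

*(iii) Let $y=f+\xi$, where, given $V$, the vectors $f$ and $\xi$ are independent and centered with covariances $V\operatorname{diag}(s)V^\top$ and $\sigma^2\mathbb I$. Suppose $s_\ell\propto\ell^{-\gamma}$ with $0\le\gamma<2\beta+1$. If $H$ does not depend on $y$, then*
$$\mathbb E\|Hy-f\|^2\ge(1-o(1))\,\mathbb E\|H_ky-f\|^2 .$$

*Proof.* Comparing $d(\alpha)$ with an integral and using Lemma 1 gives $\alpha_k\sim(c_\beta/k)^\beta$. Since $\sum_{\ell>k}\lambda_\ell\sim k^{1-\beta}/(\beta-1)$, Theorem 2 proves (i). For the rest, we apply Theorem 1 with $\varepsilon\to0$.

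(ii) Let $\Phi_m$ be the sum of the $m$ largest entries of $\rho^{(j)}$. Let $\Psi_m$ be the sum of the $m$ largest eigenvalues of the positive semidefinite matrix $K-HK$. By (5), $\Psi_m\ge\Phi_m-7\varepsilon\mathcal E_j$.

For $m_0=\lceil\sqrt\varepsilon\,k\rceil$, Lemma 1 and (3) give $\Phi_{m_0}\sim m_0\alpha_j$, and $\varepsilon\mathcal E_j=o(m_0\alpha_j)$. So $\Psi_m\ge(1-o(1))\Phi_m$ for $m\ge m_0$. The same holds for $m<m_0$, because $\Psi_m\ge m\Psi_{m_0}/m_0$ and $\Phi_m\le m\alpha_j$. Finally, $\rho^{(j)}\ge(\alpha_j/\alpha_k)\rho^{(k)}$ entrywise and $\alpha_j/\alpha_k\to1$. Ky Fan's dominance theorem gives (ii).

(iii) With $t_\ell=v_\ell^\top Hv_\ell$, the risk of $H$ is at least $\sum_\ell\big(s_\ell(1-t_\ell)^2+\sigma^2t_\ell^2\big)$, with equality for $H_k$. By Lemma 1, the indices $k\le\ell\le2k$ contribute at least a constant times $k(s_k+\sigma^2)$ to the risk of $H_k$.

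Fix $\theta\in(0,1)$. Since $1-p_\ell^{(k)}\le\alpha_k/\lambda_\ell$, the bias terms of $H_k$ with $\ell\le\theta k$ sum to $O(\theta^{2\beta+1-\gamma})\,ks_k$. By (4), replacing $p^{(k)}$ by $t$ changes the sum of all other terms by at most $10\varepsilon k(\theta^{-\gamma}s_k+\sigma^2)$. Letting $\theta\to0$ slowly completes the proof. ∎

For example, the factor in (i) equals $\pi^2/4$ when $\beta=2$. For such spectra, [DKM20] gave an upper bound of order $\beta$.
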